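\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\AVI}{\mathrm{AVI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}

\title{Dimensionality Reduction of Affine Variational Inequalities:\\
A Short Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Prabhakar and
Kulkarni on solving an affine variational inequality (AVI) by random
projection. The theorem says that a deterministic preimage of the
lower-dimensional solution nearly solves the given AVI, and that $\ell_1$
minimization nearly recovers this preimage. A continuity argument proves the
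first claim with zero error. The second claim, originally deduced from a
theorem of Cand\`es and Tao, follows from a union bound over finitely many
integer vectors and one variance computation. Since a deterministic preimage
need not exist, we also extend the theorem to arbitrary preimages. The
extension restores a factor missing from the printed error bound, and an
example shows that the extension is false without it.
\end{abstract}

\section{Introduction}

When an optimization or equilibrium problem is too large to solve quickly, one
may settle for solving a small random image of it. Prabhakar and
Kulkarni~\cite{PK} developed this idea for affine variational inequalities.
Given a nonempty polytope $K\subseteq\Real^n$, a matrix
$M\in\Real^{n\times n}$ and $q\in\Real^n$, the problem is
\[
\boxed{\ \AVI(K,M,q):\qquad \text{find } x\in K \text{ with }\
(y-x)\T(q+Mx)\ge 0\ \text{ for all } y\in K.\ }
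\]
Their algorithm projects the data onto a random $k$-dimensional subspace,
solves the resulting AVI, and returns to $\Real^n$ by $\ell_1$ minimization.

Their main theorem has two parts. The first says that a deterministic preimage
$x_o$ of the lower-dimensional solution approximately solves the original
problem. Its proof uses the Johnson--Lindenstrauss lemma, preservation of
inner products, a reduction to extreme points and estimates of two error
terms. The second says that the output of the algorithm is close to $x_o$. Its
proof quotes the recovery theorem of Cand\`es and Tao~\cite{CT}.

We prove both parts without these tools. For the first, the projected
inequality at $x_o$ holds for almost every subspace, and so by continuity for
every subspace. On a subspace containing $x_o$ and $y$, it is the original
inequality. For the second, the recovery error lies in the kernel of the
projection. We round it at random to an integer vector, and there are few
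enough possible outcomes for a union bound.

Section~\ref{sec:random} proves the one lemma that is needed.
Section~\ref{sec:alg} recalls the algorithm and states the theorem, and
Section~\ref{sec:correct} completes its proof. Section~\ref{sec:remarks} goes
beyond the theorem by treating preimages that depend on the projection.
Section~\ref{sec:concl} concludes.

\subsection{Background}

Random projections have also been applied to convex and linear
programs~\cite{PW,VPL}, but we know of no other proof of the theorem
of~\cite{PK}. Its recovery step, however, can be proved in several known ways.
It is standard that this step reduces to comparing the $\ell_1$ and $\ell_2$
norms on a random subspace (see~\cite{MPT,V}), and that comparison is due to
Kashin~\cite{Ka} and Garnaev and Gluskin~\cite{GG}. Baraniuk, Davenport,
DeVore and Wakin~\cite{BDDW} derive it from covering numbers and the
restricted isometry property. Vershynin~\cite{V} presents a proof of a bound
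in expectation by the symmetrization and contraction principles.

The work closest to ours is that of Oliveira~\cite[Lemma 5.1]{O} and Lecu\'e
and Mendelson~\cite[Lemma 2.7]{LM}. They use Maurey's empirical
method~\cite{Pi} to transfer a lower bound from sparse vectors to general
ones, and the variance computation in our Lemma~\ref{lem:kernel} is a special
case of theirs. They first need a lower bound on \emph{all} sparse vectors,
which they obtain from PAC-Bayesian estimates and from VC theory,
respectively. For Gaussian matrices we omit that stage, because the bound is
used only at the at most $(2n)^s$ values of Maurey's random sum. This count is
itself familiar from covering estimates; see, for example, \cite{RV}.

\subsection{Problem definition}

Our aim is to prove \cite[Theorem 1]{PK}, with its hypotheses and bounds, from
first principles. Throughout, $n\ge2$ and $1\le k\le n$, the symbol
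$\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and
$e_1,\dots,e_n$ is the standard basis. Let $\eta$ be the number of vertices of
$K$, and put
\[
D=\max_{x,y\in K}\|x-y\|,\qquad B=\max_{x\in K}\|x\|,\qquad
B'=\max_{x\in K}\|x\|_1 .
\]
For $\epsilon\in(0,1)$ and $\delta\in(0,1]$, put
\[
\gamma=\frac{\epsilon^2}{2}-\frac{\epsilon^3}{3},\qquad
k_0=\frac{2\ln(4\eta/\delta)}{\gamma}.
\]
Since $0<\gamma<1/6$, we have $k_0>2$.

\section{Random Projections}\label{sec:random}

\subsection{How to randomly project}

Let $G$ be an $n\times k$ matrix of independent $N(0,1)$ entries. It has rank
$k$ almost surely. Let $R$ be the result of applying Gram--Schmidt to its
columns; the scaling of $G$ used in~\cite{PK} gives the same $R$. Then
$R\T R=I$ and $\ker R\T=\ker G\T$, and $P=RR\T$ is the orthogonal projector
onto the range of $R$. The matrix $R$ is uniformly distributed over the
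$n\times k$ matrices with orthonormal columns. In particular, any set of such
matrices that has probability one is dense among them.

The projection of $x\in\Real^n$ is the random vector $\sqrt{n/k}\,R\T x$. We
recall the following notion from \cite[Definition 1]{PK}.

\begin{definition}\label{def:pre}
A \emph{deterministic preimage} of a random vector $\wt x\in\Real^k$ is a
nonrandom vector $x_o$ for which $\sqrt{n/k}\,R\T x_o=\wt x$ as random
vectors, that is, almost surely.
\end{definition}

\subsection{The kernel of the projection}

For fixed $z\neq0$, the variable $\xi=\|G\T z\|^2/\|z\|^2$ is chi-square with
$k$ degrees of freedom, so $\E e^{\lambda\xi}=(1-2\lambda)^{-k/2}$ for
$\lambda<1/2$. Markov's inequality with $\lambda=-3/2$ and $\lambda=3/8$ gives
\begin{equation}\label{eq:tails}
\Pr(\xi\le k/4)\le 2^{-k}e^{3k/8}\le e^{-k/4},\qquad
\Pr(\xi\ge 4k)\le 2^{k}e^{-3k/2}\le e^{-k/4}.
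\end{equation}

\begin{lemma}\label{lem:kernel}
Let $s\ge1$ be an integer. With probability at least $1-2(2n)^se^{-k/4}$,
every $h\in\ker R\T$ satisfies $\|h\|\le 4\|h\|_1/\sqrt s$.
\end{lemma}

\begin{proof}
There are at most $(2n)^s$ sums of $s$ terms from
$\{\pm e_1,\dots,\pm e_n\}$. By~\eqref{eq:tails} and a union bound, with the
stated probability
\[
\|G\T z\|^2\ge \tfrac k4\|z\|^2\ \text{ for every such sum } z,
\qquad \|G\T e_i\|^2\le 4k\ \text{ for every } i.
\]
Fix such a $G$, and let $G\T h=0$ with $\|h\|_1=1$. Draw $X_1,\dots,X_s$
independently, each equal to $\operatorname{sign}(h_i)e_i$ with probability
$|h_i|$, and let $Z=X_1+\dots+X_s$. Then $\E Z=sh$, and the vectors $G\T X_j$
are independent with mean $G\T h=0$. Hence
\[
s^2\|h\|^2\le \E\|Z\|^2\le\frac4k\,\E\|G\T Z\|^2
=\frac{4s}{k}\,\E\|G\T X_1\|^2\le 16s. \qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

The algorithm of~\cite{PK} takes $\AVI(K,M,q)$ as input and runs as follows.

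\subsection*{Algorithm A}
\begin{enumerate}
\item Choose $\epsilon\in(0,1)$, $\delta\in(0,1]$ and $k\ge k_0$, and draw
$R$.
\item Set $\wt K=\sqrt{n/k}\,R\T K$, $\ \wt M=R\T MR$ and
$\wt q=\sqrt{n/k}\,R\T q$.
\item Find a solution $\wt x$ of $\AVI(\wt K,\wt M,\wt q)$.
\item Find a minimizer $x^*$ of $\|x\|_1$ over
$\{x\in\Real^n:\sqrt{n/k}\,R\T x=\wt x\}$.
\item Return $x^\#=\Pi_K(x^*)$, the point of $K$ nearest to $x^*$.
\end{enumerate}
Step 3 is always possible: $\wt K$ is a polytope, and a Brouwer fixed point of
$x\mapsto\Pi_{\wt K}(x-\wt q-\wt Mx)$ is a solution.

\begin{theorem}\label{thm:main}
In Algorithm A, let $x_o\in K$ be a deterministic preimage of $\wt x$.
\begin{enumerate}
\item For every $y\in K$,
\begin{equation}\label{eq:claim}
(y-x_o)\T(q+Mx_o)\ \ge\ 0\ \ge\
\hat\epsilon:=-\frac{n}{k_0}\|M\|B-\epsilon D\|q\|-\epsilon D\|M\|B .
\end{equation}
\item For each $\alpha\in(0,1]$, with probability at least $1-2n^{-1/\alpha}$,
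\[
\|x_o-x^\#\|\le \frac{40}{\sqrt\alpha}\,B'\Big(\frac{k}{\ln n}\Big)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{PK}. There, part 1 asserts only the lower bound
$\hat\epsilon$, with probability greater than $1-\delta$. Part 2 is asserted
for sufficiently small $\alpha$, with probability $1-O(n^{-1/\alpha})$ and an
unspecified constant depending on $\alpha$.

\section{Correctness of the Algorithm}\label{sec:correct}

\subsection{Problem reformulation}

Suppose $x_o\in K$ and $\wt x=\sqrt{n/k}\,R\T x_o$. Then
$\wt q+\wt M\wt x=\sqrt{n/k}\,R\T(q+MPx_o)$, and the points of $\wt K$ are the
projections of the points of $K$. So $\wt x$ solves the lower-dimensional AVI
exactly when
\begin{equation}\label{eq:reform}
(y-x_o)\T P\,(q+MPx_o)\ge0\qquad\text{for all } y\in K .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Part 1]
Fix $y\in K$. The inequality in~\eqref{eq:reform} holds for almost every $R$.
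Because $x_o$ is nonrandom, its left side is continuous in $R$, so it holds
for every $R$ with orthonormal columns. As $k\ge2$, we may choose $R$ with
$x_o$ and $y$ in its range. Then $Px_o=x_o$ and $P(y-x_o)=y-x_o$, and the
inequality reads $(y-x_o)\T(q+Mx_o)\ge0$.
\end{proof}

\begin{proof}[Part 2]
Let $h=x_o-x^*$. Since $x_o$ is feasible in Step 4, we have $R\T h=0$ and
$\|h\|_1\le2\|x_o\|_1\le2B'$. Since $\Pi_K$ is nonexpansive and fixes $x_o$,
we have $\|x_o-x^\#\|\le\|h\|$.

Put $\sigma=\alpha k/(12\ln n)$. As $8\sqrt{24}<40$, it is enough to show
$\|h\|\le 8B'\sqrt{2/\sigma}$. If $\sigma<1$, this follows from
$\|h\|\le\|h\|_1$. Otherwise it follows from Lemma~\ref{lem:kernel} with
$s=\lfloor\sigma\rfloor\ge\sigma/2$, outside an event of probability at most
\[
2(2n)^se^{-k/4}\le 2n^{2s-3s/\alpha}\le 2n^{-1/\alpha}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} is now proved. Nothing below is needed for it.

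\section{Some remarks about the algorithm}\label{sec:remarks}

\subsection{On the deterministic preimage}\label{sec:example}

The proof in~\cite{PK} also relies on $x_o$ being nonrandom, since it applies
the Johnson--Lindenstrauss lemma to vectors built from $x_o$. The hypothesis
can hold for any $K$ and any $x_o\in K$. Indeed, if $M=I$ and $q=-x_o$, then
$\wt x=\Pi_{\wt K}(-\wt q)=\sqrt{n/k}\,R\T x_o$. But part 1 shows that the
hypothesis is restrictive. A preimage in $K$ that may depend on $R$ always
exists, so it is natural to ask what is true of such preimages.

Part 2 and its proof apply unchanged, to all preimages in $K$ at once. In part
1, even the weaker bound $\hat\epsilon$ becomes false. To see this, take
\[
K=\{ae_1:0\le a\le\ell\},\qquad M=e_1e_1\T,\qquad q=-\tfrac\ell2e_1,
\]
with $\epsilon=1/4$, $\delta=1/2$, $k=\lceil k_0\rceil$, $n\ge8k$ and
$\ell>8n/k_0$. The variable $p=\|Pe_1\|^2$ is almost surely positive and has
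mean $k/n$, so $0<p<1/2$ with probability at least $3/4$. For $x_o=ae_1$,
condition~\eqref{eq:reform} says that $(b-a)\,p\,(pa-\ell/2)\ge0$ for all
$b\in[0,\ell]$. When $0<p<1/2$ this forces $a=\ell$, and then at $y=0$
\[
(y-x_o)\T(q+Mx_o)=-\frac{\ell^2}{2}
<-\frac{n\ell}{k_0}-\frac{3\ell^2}{8}=\hat\epsilon .
\]
The reason is that the first term of $\hat\epsilon$ lacks a factor $D$. This
factor is present in \cite[Lemma 9]{PK} and is dropped in the passage from
that lemma to the theorem.

\subsection{Arbitrary preimages}

With the factor $D$ restored, the bound of~\cite{PK} holds for all preimages,
with the same $k_0$ and the same probability. We use two tail bounds. The
first is the estimate of Dasgupta and Gupta~\cite{DG}, and both follow from a
standard comparison with Gaussian matrices.

\begin{lemma}\label{lem:angle}
For fixed orthonormal vectors $e,f\in\Real^n$,
\[
\Pr\Big(\big|\tfrac nk\|Pe\|^2-1\big|>\epsilon\Big)\le2\exp(-k\gamma/2),
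\qquad
\Pr\big(f\T Pe>\epsilon\|Pe\|^2\big)\le \exp(-k\gamma).
\]
\end{lemma}

\begin{proof}
Write $G=UW^{1/2}$ with $W=G\T G$, so that $P=UU\T$. By rotation invariance,
$U$ is uniformly distributed given $W$, and hence independent of $W$. Thus
$\E[GG\T\mid U]=U(\E W)U\T=nP$. For symmetric $S$ with $I-2S$ positive
definite, Jensen's inequality gives
\[
\E\exp\big(n\tr(SP)\big)\le\E\exp\big(\tr(SGG\T)\big)=\det(I-2S)^{-k/2}.
\]
Now apply Markov's inequality. Taking $S=\frac12(1-1/\beta)ee\T$ with
$\beta=1\pm\epsilon$ bounds the two tails in the first claim by
$\exp(-k(\beta-1-\ln\beta)/2)\le\exp(-k\gamma/2)$. Taking
$S=\frac\epsilon2(ef\T+fe\T)-\epsilon^2ee\T$ bounds the second probability by
$(1+\epsilon^2)^{-k/2}$, and
$\ln(1+\epsilon^2)\ge\epsilon^2-\epsilon^4/2\ge2\gamma$.
\end{proof}

\begin{theorem}\label{thm:any}
Let $k\ge k_0$. With probability greater than $1-\delta$, every $x_o\in K$
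whose projection solves $\AVI(\wt K,\wt M,\wt q)$ satisfies
\[
(y-x_o)\T(q+Mx_o)\ge-\frac nk D\|M\|B-\epsilon D\|q\|-\epsilon D\|M\|B
\qquad\text{for all } y\in K.
\]
\end{theorem}

\begin{proof}
The case $\eta=1$ is trivial, so let $\eta\ge2$. Put $\tau=n/k\ge1$ and
$L=(\tau+\epsilon)^2$, and write $q=\|q\|e$ with $\|e\|=1$. It suffices to
find $t\ge0$, which may depend on $R$, such that
\begin{align}
u\T(tP-I)e&\le\epsilon D &&\text{for all } u\in K-K,\label{eq:a}\\
\|x\|^2+\|x-tPx\|^2&\le LB^2 &&\text{for all } x\in K.\label{eq:b}
\end{align}
Indeed, $Mx-tPMPx=(I-P)Mx+PM(x-tPx)$ is an orthogonal sum, so
by~\eqref{eq:b} its norm is at most $(\tau+\epsilon)\|M\|B$. With $u=y-x_o$,
subtracting $t$ times the left side of~\eqref{eq:reform} gives
\[
u\T(q+Mx_o)\ge -u\T(tP-I)q+u\T(Mx_o-tPMPx_o)
\ge-\epsilon D\|q\|-(\tau+\epsilon)D\|M\|B .
\]
By convexity, we need to check~\eqref{eq:a} only for differences of distinct
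vertices, and~\eqref{eq:b} only for nonzero vertices.

\emph{Choice of $t$.} Write each such difference as $u=ae+bf$, where $b\ge0$
and $f\perp e$ is a unit vector. Apply the second bound of
Lemma~\ref{lem:angle} to these pairs $(e,f)$, and the first to $e$ and to the
normalized nonzero vertices. The bad events have total probability at most
\[
\eta^2\Big(\frac{\delta}{4\eta}\Big)^2+2(\eta+1)\frac{\delta}{4\eta}
\le\frac{\delta}{16}+\frac{3\delta}{4}<\delta .
\]
Assume none occurs. Set $p=\|Pe\|^2$ and $t=\min\{1/p,\sqrt2\,\tau\}\ge1$.

\emph{Proof of~\eqref{eq:a}.} Let $\lambda=tp$. Since
$1+\epsilon\le\sqrt2(1+\epsilon^2)$,
\[
1\ge\lambda\ge\min\{1,\sqrt2(1-\epsilon)\}\ge\frac{1-\epsilon^2}{1+\epsilon^2}.
\]
So $1-\lambda\le\epsilon^2(1+\lambda)$, and multiplying by $1-\lambda$ gives
$(1-\lambda)^2+\lambda^2\epsilon^2\le\epsilon^2$. By Cauchy--Schwarz,
\[
u\T(tP-I)e=a(\lambda-1)+bt\,f\T Pe\le|a|(1-\lambda)+b\lambda\epsilon
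\le\epsilon\|u\|\le\epsilon D .
\]

\emph{Proof of~\eqref{eq:b}.} For a nonzero vertex $x$, let
$r=\|Px\|^2/\|x\|^2$. The left side of~\eqref{eq:b} equals
$(2+t(t-2)r)\|x\|^2$, so we need $t(t-2)r\le L-2$. If $t>2$, then
$\tau>\sqrt2$, and the bounds $t\le\sqrt2\,\tau$ and $r\le(1+\epsilon)/\tau$
give
\[
t(t-2)r\le2(1+\epsilon)(\tau-\sqrt2)\le\tau^2-2+2\epsilon\tau\le L-2 .
\]
If $t\le2\le L$, there is nothing to prove. Finally, if $L<2$, then
$\epsilon<1/2$, so $(1-\epsilon)L\ge(1-\epsilon)(1+2\epsilon)\tau\ge\tau$.
Hence $p,r\ge(1-\epsilon)/\tau\ge1/L$. Therefore $1\le t\le L<2$, and
$t(t-2)r\le t(t-2)/L\le L-2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The theorem of Prabhakar and Kulkarni follows from continuity in the
projection matrix and from Maurey's sampling argument applied to a finite set.
A deterministic preimage, when one exists, solves the original AVI exactly.
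For arbitrary preimages the recovery guarantee is unchanged, and the
approximation guarantee holds once the missing factor $D$ is restored.

\end{document}
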